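# How Far Do Numerical Seeds Go? A Sharp Threshold and a Sticky Brownian Limit for One-Step Co-Sufficient Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The OASIS algorithm of Awan and Cai calls a simulator twice with the same seed, aiming to preserve an efficient estimator up to $o_p(n^{-1/2})$. Its theory assumes i.i.d. observations with one seed each. Its implementation resets a single random number stream, and it has also been applied to regression. We determine how far the guarantee extends for the maximum likelihood estimator in continuous exponential-family regression with finitely many covariate values, simulated by rejection from a fixed envelope.

The answer depends on the order of the records. Under a balance condition, the guarantee holds if the covariate changes $o(\sqrt n\log n)$ times along the dataset, and this order is sharp. For i.i.d. covariates that affect the response, the error has exact order $n^{-1/2}$, and we obtain its limit law from a sticky Brownian motion. No other single update of size $O_p(n^{-1/2})$, based on the original data and the simulated estimate, removes this error. In an example, OASIS is less accurate than the parametric bootstrap.

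*Keywords:* Indirect inference, common random numbers, rejection sampling, synthetic data, local time

## 1 Introduction

Let $\underline X$ be a dataset of $n$ records from a parametric model, and let $\hat\theta$ be an efficient estimator. Approximate co-sufficient sampling seeks a new dataset $\underline Y$ which resembles $\underline X$ in distribution and has nearly the same value of $\hat\theta$. The OASIS algorithm of Awan and Cai simulates $\underline Z$ at $\hat\theta(\underline X)$, resets the seed, and simulates $\underline Y$ at $2\hat\theta(\underline X)-\hat\theta(\underline Z)$. Their Theorem 4.7 states that
$$\hat\theta(\underline Y)=\hat\theta(\underline X)+o_p(n^{-1/2}).\tag{1}$$
By comparison, the parametric bootstrap doubles the variance of the estimator.

**Numerical Seeds:** Earlier seed-based conditional samplers need an explicit map from seeds to data [Engen and Lillegård, 1997, Lindqvist and Taraldsen, 2005]. Awan and Cai replace this map with a call to `set.seed`, so that existing simulation code can be used. They also run OASIS on a regression model and suggest that their theory should extend beyond i.i.d. data. Their theorem, however, gives each observation its own seed, and another version of their work assumes in addition that the simulator is differentiable in $\theta$ [Awan and Cai, 2020]. A numerical seed fixes one stream that all records share. If a record reads a variable amount of that stream, changing $\theta$ can shift the input of every later record.

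**Common Random Numbers:** This loss of synchronization is a well-known hazard in simulation [Bratley et al., 1987, Glasserman and Yao, 1992], recently studied from a causal viewpoint by Buffalo et al. [2026]. The usual remedy is separate substreams [L'Ecuyer et al., 2002]. The asymptotic theory of discontinuous simulators likewise uses independent draws for each observation [Pakes and Pollard, 1989]. We are not aware of an earlier limit theory for a shared stream at the scale $n^{-1/2}$.

**Our Contributions:** We work with the maximum likelihood estimator (MLE) in a continuous exponential-family regression with finitely many covariate values, each giving a different response law. The simulator is rejection sampling with a fixed envelope.

1. We prove (1) when the covariate changes $o(\sqrt n\log n)$ times and its values are balanced near the end of the dataset. With $O(n^{1/2-\kappa})$ changes, no balance is needed. This covers i.i.d. data and data sorted by covariate.
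2. We derive the nondegenerate limit of $\sqrt n\{\hat\theta(\underline Y)-\hat\theta(\underline X)\}$ for i.i.d. covariates, and for covariates randomized in blocks of length between $\log^7n$ and $O(\sqrt n/\log n)$. Thus, for every $c>0$, (1) can fail with at most $c\sqrt n\log n$ changes.
3. For the same designs, we prove an error lower bound of order $n^{-1/2}$ for every update of size $O_p(n^{-1/2})$ computed from the original data and $\hat\theta(\underline Z)$.

These results do not contradict Theorem 4.7 of Awan and Cai. They locate the limit of its proposed extension.

**Organization:** Section 2 sets the notation, and Section 3 describes the model and the sampler. Section 4 states the results, Section 5 gives examples, and Section 6 discusses their scope. Proofs are in Section 7.

## 2 Background and notation

We write $\mathrm{TV}$ for total variation distance, $\varphi_\Sigma$ for the $N(0,\Sigma)$ density, and $\Phi$ for the standard normal distribution function. Constants $c,C>0$ do not depend on $n$ and may change between lines. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$.

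Let $B$ be a Brownian motion with variance rate $v>0$. Let $L$ be its local time at zero, normalized so that $|B|-L$ is a martingale. For $\gamma\in(0,\infty)$, define $A_u$ by
$$A_u+\gamma L(A_u)=u.\tag{2}$$
Then $B(A_u)$ is a *sticky Brownian motion*, and $A_u$ is the time it has spent away from zero. Since $L(x)$ has the law of $|B(x)|$,
$$P(A_1>x)=2\Phi\left(\frac{1-x}{\gamma\sqrt{vx}}\right)-1,\qquad 0<x<1.\tag{3}$$
For $\gamma=\infty$ we set $A\equiv0$.

## 3 Methodology

Record $i$ has a covariate value, or *label*, $z_i$ in a finite set $\mathcal Z$. Given the labels, the responses $X_i\sim f_{\theta_0}(\cdot\mid z_i)$ are independent. Synthetic datasets keep the labels and redraw the responses.

**Assumption 3.1.**

- **(R1)** The densities with respect to a measure $\mu$ are $f_\theta(y\mid z)=c_z(y)\exp\{\theta^\top s(y,z)-\psi_z(\theta)\}$, with $c_z>0$. The set $\Theta\subset\mathbb R^p$ is a compact cube in the interior of each natural parameter space, and $\theta_0$ is interior to $\Theta$. For $z\ne z'$, the densities $f_{\theta_0}(\cdot\mid z)$ and $f_{\theta_0}(\cdot\mid z')$ differ almost everywhere.
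- **(R2)** For some $r_0$, the sum of $s$ over independent records, $r_0$ with each label, has a Lebesgue density bounded uniformly over $\Theta$.
- **(R3)** There are a density $g$ and a constant $M$ such that $f_\theta(y\mid z)\le Mg(y)$ for all $\theta,y,z$.
- **(R4)** The frequency of each label $z$ converges to some $q_z>0$.

Write $f_z=f_{\theta_0}(\cdot\mid z)$ and $\bar s_z=s(\cdot,z)-\nabla\psi_z(\theta_0)$. The Fisher information $I=\sum_zq_z\int\bar s_z\bar s_z^\top f_z\,d\mu$ is positive definite by (R2). Throughout, $\hat\theta$ is the MLE over $\Theta$.

The numerical seed fixes a *stream* of i.i.d. pairs $(V_j,U_j)$, where $V_j\sim g$ and $U_j$ is uniform on $(0,Mg(V_j))$ given $V_j$. The stream is independent of the data.

**Algorithm 1: Rejection sampling from one stream**

```
Input: parameter θ, labels z_1,...,z_n, stream (V_j, U_j)
1  i = 1; j = 0
2  while i ≤ n:
3      j = j + 1
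4      if U_j ≤ f_θ(V_j | z_i):  Y_i = V_j;  i = i + 1
Output: Y_1,...,Y_n
```

For fixed $\theta$, the output is an exact sample from the model. We call one execution a *pass*, and the reading of one pair a *step*.

**Definition 3.2.** A *one-step rule* produces $\underline Z$ by a pass at $\hat\theta(\underline X)$, and then $\underline Y$ by a pass over the same stream at $\theta^*$. Here $\theta^*$ is any measurable function of $\underline X$, the labels, $\hat\theta(\underline Z)$ and independent randomness, with $\theta^*-\hat\theta(\underline X)=O_p(n^{-1/2})$. OASIS is the rule $\theta^*=\mathrm{Proj}_\Theta\{2\hat\theta(\underline X)-\hat\theta(\underline Z)\}$.

**Definition 3.3.** Let $K_n=\#\{i<n:z_i\ne z_{i+1}\}$ be the number of changes. The labels are *balanced* if their frequencies among the last $k$ records converge to $q$, uniformly over $n^{3/4}\le k\le n$. In a *random block design*, consecutive blocks of $b=b_n$ records receive independent labels drawn from $q$. The case $b=1$ is that of i.i.d. covariates.

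### 3.1 The lag between two passes

Let the *pointer* $N_j(\theta)$ be the index of the record being generated after $j$ steps. For fixed $\theta,\theta'$, the *lag* is $D_j=N_j(\theta')-N_j(\theta)$. A step is *mismatched* if the two current records have different labels. It is a *move* if the lag changes.

**Lemma 3.4.** *Fix the labels. The acceptance indicators of each pass are i.i.d. Bernoulli$(1/M)$. Given the past, if the current labels are $z,z'$, the lag increases and decreases by one with the same probability, $\mathrm{TV}\{f_\theta(\cdot\mid z),f_{\theta'}(\cdot\mid z')\}/M$.*

This lemma explains the results. If $\|\theta-\theta'\|\asymp n^{-1/2}$, a zero lag persists for about $\sqrt n$ steps. With i.i.d. labels, a nonzero lag moves at a constant rate. A simple random walk visits zero about $\sqrt n$ times in $n$ moves. The passes therefore spend comparable amounts of time in and out of synchrony.

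**Remark 3.5 (Related Methods).** Sticky limits of walks delayed at zero are classical [Harrison and Lemoine, 1981, Amir, 1991]. Perturbations of size $n^{-1/2}$ also produce sticky pairs of paths in coalescing random walks [Sun and Swart, 2008, Howitt and Warren, 2009], and we borrow this picture. Those models have independent randomness at each site. Here one proposal serves all records, and the second parameter depends on the first pass.

## 4 Main results

We first give orderings for which (1) holds, and then show that the condition on $K_n$ cannot be weakened.

### 4.1 Orderings that preserve the estimator

**Theorem 4.1.** *Assume (R1)–(R4), with deterministic labels. OASIS with Algorithm 1 satisfies (1) if either*

*(a) $K_n=O(n^{1/2-\kappa})$ for some $\kappa\in(0,1/2]$, or*

*(b) the labels are balanced and $K_n=o(\sqrt n\log n)$.*

### 4.2 The limit law and a lower bound

The next results use the following design.

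- **(R5)** We have $|\mathcal Z|\ge2$. The labels follow a random block design with either $b=1$ for all $n$ or $b\ge\log^7n$ for all $n$, and $2b\log b/\sqrt n\to\beta<\infty$.

We need the long-run law $\pi$ of the two current labels when the pointers are far apart. If $b\ge\log^7n$, set $\pi=q\otimes q$. If $b=1$, let $\pi$ be the stationary law of the following chain on $\mathcal Z^2$. From $(z,z')$, with $\Delta=\mathrm{TV}(f_z,f_{z'})$, redraw from $q$ only the first coordinate with probability $\Delta/M$, only the second with probability $\Delta/M$, and both with probability $(1-\Delta)/M$. In either case $\pi$ is positive and has marginals $q$.

Put $e_1=(-1,\bar s_z,0)$, $e_2=(1,0,\bar s_{z'})$ and $e_3=(0,\bar s_z,\bar s_{z'})$, viewed as columns in $\mathbb R^{1+2p}$. Define
$$C(z,z')=\int\left\{(f_z-f_{z'})_+e_1e_1^\top+(f_{z'}-f_z)_+e_2e_2^\top+\min(f_z,f_{z'})e_3e_3^\top\right\}d\mu,$$
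$$\Sigma_1=\sum_{z,z'}\pi(z,z')C(z,z'),\qquad \Sigma_0=\sum_zq_zC(z,z),\qquad v=\sum_{z,z'}\pi(z,z')\|f_z-f_{z'}\|_1.$$
For $h\in\mathbb R^p$, let
$$a(h)=\sum_zq_z\int|h^\top\bar s_z|f_z\,d\mu,\qquad \gamma(h)=\frac1{a(h)}+\frac\beta v.$$
Let $\mathbf B_1,\mathbf B_0$ be independent Brownian motions with covariance rates $\Sigma_1,\Sigma_0$. The first coordinate $B$ of $\mathbf B_1$ has variance rate $v$. With $A$ defined by (2) for $\gamma=\gamma(h)$, set
$$(\mathsf D_u,\mathsf S_u,\mathsf S'_u)=\mathbf B_1(A_u)+\mathbf B_0(u-A_u).\tag{4}$$

Let $S_j(\theta)$ be the sum of the scores $s(Y_i,z_i)-\nabla\psi_{z_i}(\theta)$ of the records accepted in the first $j$ steps of the pass at $\theta$. We extend the label sequence so that passes can continue past record $n$.

**Proposition 4.2.** *Assume (R1)–(R5). There are sets of label sequences with probability tending to one on which the following holds, conditionally on the labels. If $t_n=\theta_0+O(n^{-1/2})$ and $\sqrt n(\theta_n'-t_n)\to h$, then*
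$$n^{-1/2}\big(D_j,S_j(t_n),S_j(\theta_n')\big)\Big|_{j=\lfloor Mnu\rfloor}$$
*converges weakly to (4), as a process in $u\in[0,2]$.*

Given $B$, the vector $(\mathsf S_1,\mathsf S_1')$ is Gaussian. It is nondegenerate when $h\ne0$, by Lemma 7.6. Let $\rho_h(\sigma,\sigma')$ be the expectation over $B$ of this conditional density.

**Theorem 4.3.** *Assume (R1)–(R5), and run OASIS with Algorithm 1. Then $(\sigma,\sigma')\mapsto\rho_{-I^{-1}\sigma}(\sigma,\sigma')$ is a probability density. If $(G,G')$ has this density, then*
$$\sqrt n\{\hat\theta(\underline Y)-\hat\theta(\underline X)\}\xrightarrow{d}\xi:=I^{-1}(G'-G).$$
*Moreover, $\sqrt n\{\hat\theta(\underline Y)-\theta_0\}$ converges to the sum of $\xi$ and an independent $N(0,I^{-1})$ vector. The total variation distance between the laws of the labelled datasets $\underline X$ and $\underline Y$ has positive limit inferior.*

A different choice of step does not help.

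**Theorem 4.4.** *Assume (R1)–(R5). Every one-step rule using Algorithm 1 satisfies*
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ P\left(\|\hat\theta(\underline Y)-\hat\theta(\underline X)\|\le\eta n^{-1/2}\right)=0.$$

**Corollary 4.5.** *Assume (R1)–(R3) and $|\mathcal Z|\ge2$. In a random block design with positive $q$ and $\log^7n\le b=o(n)$, OASIS with Algorithm 1 satisfies (1) if and only if $b\log n/\sqrt n\to\infty$.*

## 5 Examples

### 5.1 Independent and sorted data

For i.i.d. data $K_n=0$, and for data sorted by label $K_n<|\mathcal Z|$. Theorem 4.1(a) justifies numerical seeds in both cases, although the simulator is discontinuous. One model satisfying (R1)–(R3) is $f_\theta(y\mid z)\propto\exp(y\,\theta^\top z)$ on $[0,1]$, when the vectors $z$ span $\mathbb R^p$ and the numbers $\theta_0^\top z$ are distinct.

### 5.2 A two-group model where the bootstrap is better

Let the labels be i.i.d. uniform on $\{-1,1\}$, and let $f_\theta(y\mid z)\propto e^{\theta zy}$ on $[-1,1]$. Take $\Theta=[-1,1]$, $\theta_0\in(0,1)$ and $g$ uniform. Then $\Delta=\mathrm{TV}(f_1,f_{-1})=\tanh(\theta_0/2)$. The chain defining $\pi$ becomes mismatched with probability $1/(2M)$ and becomes matched with probability $(1+\Delta)/(2M)$. Hence
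$$\pi(z\ne z')=\frac1{2+\Delta},\qquad v=\frac{2\Delta}{2+\Delta}.$$

Now let $\theta_0\downarrow0$ in the limit law of Theorem 4.3. Then $v\to0$ and $a(h)\to|h|/2$, so (3) gives $A_1\to1$ in probability for $h\ne0$. Also $I\to1/3$, and the lower $2\times2$ block of $\Sigma_1$ tends to $\mathrm{diag}(1/3,1/3)$. Since $s$ is bounded, conditioning on $B$ changes the mean by $O(|\mathsf D_1|)$ and the covariance by $O(v)$, and both vanish. By the lemmas of Fatou and Scheffé, $G$ and $G'$ become independent $N(0,1/3)$ variables.

Thus, for a small group effect, the limit law of $\sqrt n\{\hat\theta(\underline Y)-\theta_0\}$ is arbitrarily close to $N(0,3I^{-1})$. The parametric bootstrap gives $N(0,2I^{-1})$. Sorting the same records before running OASIS gives $N(0,I^{-1})$.

## 6 Discussion

With one shared stream, the order of the rows can decide whether OASIS preserves the estimator. In our setting the boundary is $\sqrt n\log n$ label changes, and sorting the records is enough to stay below it.

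The fixed envelope is what makes the lag a martingale. Samplers whose acceptance probability depends on the parameter or the label are not covered. We also do not treat continuous covariates or repeated updates, and we do not know whether balance is needed in Theorem 4.1(b).

## References

- M. Amir. Sticky Brownian motion as the strong limit of a sequence of random walks. *Stochastic Processes and their Applications*, 39, 1991.
- J. Awan and Z. Cai. Approximate co-sufficient sampling for goodness-of-fit tests and synthetic data. Preprint. Cited above without a year.
- J. Awan and Z. Cai. One step to efficient synthetic data. arXiv:2006.02397, 2020.
- P. Bratley, B. L. Fox, and L. E. Schrage. *A Guide to Simulation*. Springer, second edition, 1987.
- V. Buffalo, C. A. B. Pearson, and D. Klein. Realizing common random numbers: Event-keyed hashing for causally valid stochastic models. arXiv:2603.11084, 2026.
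- S. Engen and M. Lillegård. Stochastic simulations conditioned on sufficient statistics. *Biometrika*, 84, 1997.
- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.
- P. Glasserman and D. D. Yao. Some guidelines and guarantees for common random numbers. *Management Science*, 38, 1992.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- J. M. Harrison and A. J. Lemoine. Sticky Brownian motion as the limit of storage processes. *Journal of Applied Probability*, 18, 1981.
- C. Howitt and J. Warren. Dynamics for the Brownian web and the erosion flow. *Stochastic Processes and their Applications*, 119, 2009.
- P. L'Ecuyer, R. Simard, E. J. Chen, and W. D. Kelton. An object-oriented random-number package with many long streams and substreams. *Operations Research*, 50, 2002.
- B. H. Lindqvist and G. Taraldsen. Monte Carlo conditioning on a sufficient statistic. *Biometrika*, 92, 2005.
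- A. Pakes and D. Pollard. Simulation and the asymptotics of optimization estimators. *Econometrica*, 57, 1989.
- D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.
- R. Sun and J. M. Swart. The Brownian net. *Annals of Probability*, 36, 2008.

## 7 Supplementary materials

### 7.1 Background on martingales and local limits

We use the following standard facts. Here $\langle W\rangle$ is the predictable quadratic variation of a martingale $W$ started at zero.

**(T1)** For $\alpha\ge2$, $\mathbb E\max_j|W_j|^\alpha\le C_\alpha\{\mathbb E\langle W\rangle^{\alpha/2}+\sum_j\mathbb E|W_j-W_{j-1}|^\alpha\}$ [Hall and Heyde, 1980, Theorem 2.11].

**(T2)** If the increments are bounded by one, then $P(|W_j|\ge x,\ \langle W\rangle_j\le y\text{ for some }j)\le2e^{-x^2/(2x+2y)}$ [Freedman, 1975].

**(T3)** Mutually orthogonal continuous martingales started at zero are independent Brownian motions evaluated at their quadratic variations, possibly on an enlarged space. This is Knight's theorem [Revuz and Yor, 1999, Chapter V].

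**(T4)** Take $k\to\infty$ independent records, with label frequencies tending to $q$ and parameter tending to $\theta_0$. The density of their score sum divided by $\sqrt k$ converges uniformly to $\varphi_I$. To see this, group the records as in (R2). The characteristic function $\chi$ of a group satisfies $\int|\chi|^2\le C$ and $|\chi(x)|\le e^{-c\min(\|x\|^2,1)}$, so Fourier inversion applies.

**(T5)** Let $R$ be a simple random walk and $L_k^d=\#\{i<k:R_i=d\}$. Then
$$|R_k-d|-|d|-L_k^d=\sum_{i<k}\mathrm{sgn}(R_i-d)(R_{i+1}-R_i).$$
Hence $\mathbb EL_J^d\le\sqrt J$. By Doob's inequality, $\mathbb E\max_{k\le J}|L_k^d-L_k^0|\le2|d|+C|d|^{1/2}J^{1/4}$.

### 7.2 Proofs and technical lemmas

*Proof of Lemma 3.4.* Each pair $(V_j,U_j)$ is uniform on a region of area $M$. Each acceptance region has area one. The two differences of the acceptance regions both have area equal to the stated total variation distance. ∎

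In particular, each pointer spends independent geometric times with mean $M$ on successive records. Let $\tau_i(\theta)$ be the step at which record $i$ is accepted, and put $J=\lceil2Mn\rceil$.

Fix deterministic $t,\theta'$ within $O(n^{-1/2})$ of $\theta_0$, and write $S_j=S_j(t)$ and $S_j'=S_j(\theta')$. Then $(D_j,S_j,S_j')$ is a martingale whose increments have bounded conditional moments of every order. With current labels $z,z'$, the conditional covariance of an increment is
$$C(z,z')/M+O(n^{-1/2}).\tag{5}$$
Indeed, $e_1,e_2,e_3$ correspond to acceptance by the first pass only, by the second only, and by both. The error bound holds because $\log f_\theta$ is Lipschitz in $\theta$ with constant $O(1+\|s\|)$, and the overlap of two densities is dominated by each. Consequently,
$$\mathrm{tr}\langle S'-S\rangle_J\le C\left(\sqrt n+\#\{\text{mismatched steps up to }J\}\right).\tag{6}$$

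To analyze a one-step rule, we condition on $\underline X$, the labels and any auxiliary randomness. Put $t=\hat\theta(\underline X)$, $\tau_i=\tau_i(t)$, and
$$\sigma_n=S_{\tau_n}(t)/\sqrt n,\qquad \sigma_n'=S_{\tau_n(\theta^*)}(\theta^*)/\sqrt n.$$
By tightness and truncation, it suffices to treat deterministic $t=\theta_0+O(n^{-1/2})$ and $\theta^*=t+H_n(\sigma_n)/\sqrt n$, with $H_n$ uniformly bounded. If $\sigma_n'=O_p(1)$, the likelihood equations give
$$\sqrt n\{\hat\theta(\underline Y)-t\}=H_n(\sigma_n)+I^{-1}\sigma_n'+o_p(1).\tag{7}$$
For OASIS before truncation, $H_n(\sigma)\to-I^{-1}\sigma$ locally uniformly.

The next two lemmas handle the dependence of $\theta^*$ on the stream.

**Lemma 7.1.** *Rounding $\theta^*$ to $n^{-2}\mathbb Z^p$ changes $\underline Y$ with probability $o(1)$. After rounding, $\sigma_n'=S_j(\theta^*)/\sqrt n+o_p(1)$, uniformly over $|j-Mn|\le Cn^{3/4}$.*

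*Proof.* Condition on all the $V_j$ and on the decisions of the first pass. This determines $\theta^*$. Each $U_j$ is then uniform on one of the two intervals into which its acceptance threshold divides $(0,Mg(V_j))$. Call its length $\lambda_j$.

Let $F=\sum_z\sup_{\Theta}\|\nabla_\theta f_\theta(\cdot\mid z)\|$, which is integrable by (R1). The conditional probability that rounding changes the decision at step $j$ for some label is at most $Cn^{-2}F(V_j)/\lambda_j$. Given $V_j$ and the past, an interval of length $\lambda$ is selected with probability $\lambda/(Mg(V_j))$. The bound therefore has mean $O(n^{-2})$, and summing over $j\le J$ gives $o(1)$.

At each grid point, w.o.p. $|\tau_n(\theta)-Mn|\le n^{3/4}$. By (T1), w.o.p. $S_j(\theta)$ oscillates by at most $n^{7/16}$ over $|j-Mn|\le Cn^{3/4}$. A union bound over the polynomially many grid points completes both claims. ∎

From now on, $\theta^*$ lies on this grid.

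**Lemma 7.2.** *Suppose the labels are balanced. Let $i=\lfloor(1-\varepsilon)n\rfloor$, and let $g_i$ be the density of $\sigma_n-S_{\tau_i}/\sqrt n$. If $F(\sigma)$ is a bounded measurable random function determined by the stream up to $\tau_i$, then*
$$\mathbb EF(\sigma_n)=\int\mathbb E\left[F(\sigma)\,g_i(\sigma-S_{\tau_i}/\sqrt n)\right]d\sigma.\tag{8}$$
*Also, for every $\eta>0$,*
$$\lim_{\varepsilon\downarrow0}\limsup_nP\left(\|\sigma_n'-S_{\tau_i}(\theta^*)/\sqrt n\|>\eta\right)=0.\tag{9}$$

*Proof.* The remaining records of $\underline Z$ are independent of the stream up to $\tau_i$, which gives (8). By (T4), $g_i\to\varphi_{\varepsilon I}$ uniformly for fixed $\varepsilon$. It also gives $\sup g_i\le C\varepsilon^{-p/2}$ for all $\varepsilon\ge n^{-1/4}$.

Let $\varepsilon_l=2^{-l}\varepsilon$ and $i_l=\lfloor(1-\varepsilon_l)n\rfloor$, for those $l\ge0$ with $\varepsilon_l\ge n^{-1/4}$. For fixed $\theta'$, (T1) gives
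$$P\left(\|S_{\tau_{i_{l+1}}}(\theta')-S_{\tau_{i_l}}(\theta')\|>\varepsilon_l^{1/4}\sqrt n\right)\le C_\alpha\varepsilon_l^{\alpha/4}.$$
Apply (8) at $i_{l+1}$. The same event with $\theta'=\theta^*$, intersected with $\{\|\sigma_n\|\le x\}$, has probability at most $C_\alpha x^p\varepsilon_l^{\alpha/4-p/2}$.

Take $\alpha=2p+4$. Outside an event of probability $O(x^p\varepsilon)+P(\|\sigma_n\|>x)$, the increments sum to $O(\varepsilon^{1/4}\sqrt n)$. The last $\tau_{i_l}$ is w.o.p. within $Cn^{3/4}$ of $Mn$, so Lemma 7.1 handles the remainder. Let $\varepsilon\to0$ and then $x\to\infty$. ∎

*Proof of Theorem 4.1.* Extend the labels by repeating $z_n$. By (7), it suffices to prove $\sigma_n'-\sigma_n=o_p(1)$.

(a) Fix a grid point $\theta'$ within $O(n^{-1/2})$ of $t$. By (T2), w.o.p. $\max_{j\le J}|D_j|\le n^{1/2+\kappa/2}$. A mismatch then requires the first pointer to be within this distance of a label change. Hence w.o.p. there are $O(n^{1-\kappa/2})$ mismatched steps. By (6) and (T1), w.o.p. $\max_j\|S_j'-S_j\|\le n^{1/2-\kappa/8}$. Take a union bound over $\theta'$ and apply Lemma 7.1.

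(b) Fix $\theta'$ again. We first show that
$$\mathbb E\sum_{j<J}\frac{1\{\text{mismatch at }j\}}{|D_j|}\le4MK_n,\tag{10}$$
where terms with $D_j=0$ are zero.

Suppose $z_{k-1}\ne z_k$. While the pointers straddle this change, write their positions as $k-x$ and $k+y$, with $x\ge1$ and $y\ge0$. Define a quantity equal to $0$ before this period, $y/(x+y)$ during it, and $1$ afterwards. It never decreases.

With $d=x+y$, an acceptance by the trailing pointer raises it by at least $y/\{d(d+1)\}$. An acceptance by the leading pointer raises it by at least $x/\{d(d+1)\}$. Each has probability $1/M$, so the expected increase is at least $1/(4Md)$. The total increase is at most one, and every mismatch straddles some change. This proves (10).

Let $\Psi(d)=(1+|d|)\log(1+|d|)$. Its second differences lie between $0$ and $C/(1+|d|)$. Lemma 3.4 and (10) give
$$\mathbb E\Psi(D_J)\le C(\sqrt n+K_n)=o(\sqrt n\log n).$$
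Thus $D_J=o_p(\sqrt n)$. Since $\mathbb ED_J^4=O(n^2)$, also $\mathbb ED_J^2=o(n)$.

Each mismatched step adds at least $c$ to $\langle D\rangle$, so the expected number of such steps is $o(n)$. By (6), $\max_j\|S_j'-S_j\|=o_p(\sqrt n)$ for every deterministic sequence $\theta'$ under consideration.

For fixed $\varepsilon$, (8) and bounded convergence on bounded sets of $\sigma$ now give $S_{\tau_i}(\theta^*)-S_{\tau_i}(t)=o_p(\sqrt n)$. Finally use (9) and $\mathbb E\|\sigma_n-S_{\tau_i}/\sqrt n\|^2=O(\varepsilon)$. ∎

We now assume (R5), which implies $b=O(\sqrt n/\log n)$. Extend the random design to $\lceil4Mn\rceil$ records. Put
$$m=\lceil\log^2n\rceil,\qquad \ell=\lceil Mbm\rceil,\qquad d_n=\lceil\log^6n\rceil,\qquad w(d)=\min(1,|d|/b).$$
A *stretch* is a maximal interval of records with the same label.

**Lemma 7.3.** *With probability tending to one, the labels have the following properties, with deterministic $o(1)$ terms.*

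1. *They are balanced.*
2. *Fix $k_n\to\infty$ with $bk_n=o(\sqrt n)$, and form consecutive groups of $k_n$ blocks. The average distance between a group's label frequencies and $q$ is $o(1)$.*
3. *For any $m$ consecutive blocks and any shift $k\ne0$, the label pairs of blocks $i$ and $i+k$ have frequencies $q\otimes q+o(1)$, uniformly.*
4. *Each stretch has $O(\log n)$ blocks, and the squares of these block counts sum to $O(n/b)$.*
5. *Suppose $b=1$. Start two passes at $\theta_0$ from any two records at least $d_n$ apart. With conditional probability $1-o(1)$, their label pairs over the next $\ell$ steps have frequencies $\pi+o(1)$, uniformly in the starting records.*

*Proof.* Parts 1 and 3 follow from the bounded differences inequality and a union bound. The average in part 2 has mean $O(k_n^{-1/2})$. Part 4 follows from the geometric tails of the stretch lengths.

In part 5, the pointers read disjoint sets of labels because $\ell<d_n$. Averaged over the labels, their label pair is exactly the irreducible finite chain defining $\pi$. A frequency error larger than a fixed $\eta$ therefore has probability at most $C_\eta e^{-c_\eta\ell}$. Apply Markov's inequality to the conditional probability, take a union bound over the $O(n^2)$ starting pairs, and let $\eta\to0$ slowly. ∎

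Fix label sequences with these properties, and deterministic $t,\theta'$ within $O(n^{-1/2})$ of $\theta_0$. Let $Q_j$ count the moves in the first $j$ steps. By Lemma 3.4, $D_j=R_{Q_j}$ for a simple random walk $R$.

**Lemma 7.4.** *Start the pointers at lag $d$ with $|d|\ge d_n$, and run $\ell$ steps. Uniformly in the starting records:*

*(a) w.o.p. the lag stays within $|d|/\log n$ of $d$;*

*(b) after division by $\ell w(d)$, the number of steps with labels $(z,z')$, $z\ne z'$, converges in $L^1$ to $\pi(z,z')$, and the number of moves converges in $L^1$ to $v/M$.*

*Proof.* If $b=1$, part (a) is immediate. The label counts follow from Lemma 7.3(5), since replacing both parameters by $\theta_0$ changes a decision with probability $O(\ell/\sqrt n)$.

Suppose $b\ge\log^7n$, and let $r=\min(|d|,b)$. Stop when the lag first differs from $d$ by more than $r/\log n$. Until then, if the first pointer is at $i$, the label pair is $(z_i,z_{i+d})$ unless $i+d$ is within $r/\log n+1$ of a block boundary. The exceptions cover $O(rm/\log n)$ records.

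Write $|d|=kb+e$ with $0\le e<b$. In each block, $b-e$ records are paired with a block at distance $k$, and $e$ with a block at distance $k+1$. Distance zero gives no mismatch. By Lemma 7.3(3), any $(1+o(1))bm$ consecutive records therefore contain $rm\{q_zq_{z'}+o(1)\}$ indices $i$ with $(z_i,z_{i+d})=(z,z')$.

By concentration of the geometric holding times, w.o.p. the first pointer covers $(1+o(1))bm$ records in $\ell$ steps. It spends $Mrm\{q_zq_{z'}+o(1)\}$ steps on the indices just counted, and $o(rm)$ steps on the exceptions.

Before stopping, we thus have $\langle D\rangle\le C(rm+\ell/\sqrt n)\le Crm$ w.o.p. By (T2), stopping under this bound has probability at most $2e^{-cr/\log^4n}\le2e^{-c\log^2n}$. This proves (a). It also gives the label counts, because $\ell w(d)\sim Mrm$.

For either value of $b$, Lemma 3.4 shows that the compensator of the number of moves is $\{v/M+o(1)\}\ell w(d)$ in $L^1$. The compensated count has variance $O(\ell w(d))$, and $\ell w(d)\to\infty$. ∎

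**Lemma 7.5.** *The number of $j\le J$ with $0<|D_j|<d_n$ is $o_p(n)$.*

*Proof.* Let $b=1$. By Lemma 7.3(3), pointers at a constant nonzero lag reach a mismatch within $m$ joint acceptances. There, the next acceptance is a move with probability at least $c$. The expected wait for a move is thus $O(m)$. By (T5), the expected time in question is $O(md_n\sqrt n)=o(n)$.

Let $b\ge\log^7n$. Suppose the leading pointer enters a stretch with absolute lag $d\in[1,2d_n]$. The next $d$ steps are mismatched and have absolute lag at most $2d$. In conditional mean, they contribute at least $c$ to the sum of $1/|D_j|$ over moves made from $0<|D_j|\le4d_n$. These periods are disjoint because $b>2d_n$. By (T5), the whole sum has mean $O(\sqrt n\log d_n)$. Hence only $O_p(\sqrt n\log\log n)$ stretches are entered in this way.

Also, a move from zero occurs during only $O_p(\sqrt n)$ stretches. Since $n/b\ge c\sqrt n\log n$, these two kinds of stretch number $o_p(n/b)$. By Lemma 7.3(4) and Cauchy–Schwarz, they contain $o_p(n)$ records. W.o.p. the leading pointer crosses every stretch in at most $2M$ times its length, so they account for $o_p(n)$ steps.

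In every other stretch, the lag is either zero throughout or exceeds $2d_n$ in absolute value on entry. In the latter case it w.o.p. stays above $d_n$ by Lemma 7.4(a), since the stretch is crossed within $\ell$ steps. ∎

*Proof of Proposition 4.2.* All errors below are uniform in $j\le J$. Write
$$u=\frac{j}{Mn},\qquad A^{(n)}_u=\frac{Q_j}{vn},\qquad \Lambda^{(n)}_u=\frac{L^0_{Q_j}}{\sqrt n},$$
and let $T_j$ count the steps before $j$ with zero lag.

*Time at zero.* The compensator of $L^0_{Q_j}$ is a sum over zero-lag steps. A step with label $z$ contributes $\{\int|h^\top\bar s_z|f_z\,d\mu+o(1)\}/(M\sqrt n)$. The compensated count is $O_p(n^{1/4})$.

The indicator of zero lag switches $O_p(\sqrt n)$ times. The groups of Lemma 7.3(2) in which it switches therefore contain $o_p(n)$ records and take $o_p(n)$ steps. Over the other groups we may average the labels, by that lemma and the law of large numbers for the holding times. This gives
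$$\Lambda_u^{(n)}=a(h)\frac{T_j}{Mn}+o_p(1).\tag{11}$$

*Time away from zero.* Start a window of $\ell$ steps whenever $|D_j|\ge d_n$ and no window is in progress. There are at most $J/\ell+1$ windows, so the $L^1$ errors in Lemma 7.4 may be summed. Outside the windows, nonzero lags take $o_p(n)$ steps by Lemma 7.5. Their moves, weighted by $1/w$, have total mean $O\{\sqrt n(d_n+b\log d_n)\}=o(n)$. We obtain, for $z\ne z'$,
$$\#\{\text{steps before }j\text{ with labels }(z,z')\}=Mn\,\pi(z,z')A_u^{(n)}+o_p(n),\tag{12}$$
$$\sum_{k<Q_j,\ R_k\ne0}\frac1{w(R_k)}=\frac vM(j-T_j)+o_p(n).\tag{13}$$

The left side of (13) equals
$$Q_j-L^0_{Q_j}+\sum_{0<|d|<b}\left(\frac b{|d|}-1\right)L^d_{Q_j}.$$
The coefficients in the last sum add to $2b\log b+O(b)=(\beta+o(1))\sqrt n$. Since $b=o(\sqrt n)$, (T5) lets us replace each $L^d$ by $L^0$ at total cost $o_p(n)$. Hence $(j-T_j)/(Mn)=A_u^{(n)}+(\beta/v)\Lambda_u^{(n)}+o_p(1)$. Together with (11),
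$$\Lambda_u^{(n)}=a(h)\left\{u-A_u^{(n)}-(\beta/v)\Lambda_u^{(n)}\right\}+o_p(1).\tag{14}$$

*Covariances.* The first pointer spends $q_zj+o_p(n)$ steps on label $z$. Subtracting (12), the pair $(z,z)$ occurs on $Mn\{q_z(u-A_u^{(n)})+\pi(z,z)A_u^{(n)}\}+o_p(n)$ steps. By (5), the rescaled martingale has predictable covariance
$$A_u^{(n)}\Sigma_1+(u-A_u^{(n)})\Sigma_0+o_p(1).$$

*Identification of the limit.* The moment bounds make the rescaled martingale tight, with continuous limits. The same holds for $A^{(n)}$, and for $\Lambda^{(n)}$ because $|D_j|-L^0_{Q_j}$ is a martingale with bounded increments.

Take a joint subsequential limit $(\mathbf M,A,\Lambda)$, and let $\mathsf D$ be the first coordinate of $\mathbf M$. By uniform integrability, $\mathbf M$ is a martingale with covariation $A_u\Sigma_1+(u-A_u)\Sigma_0$, and $|\mathsf D|-\Lambda$ is a martingale. So $\Lambda$ is the local time of $\mathsf D$ at zero.

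If $h=0$, (14) gives $\Lambda=0$, and hence $\mathsf D=0$ and $A=0$. Otherwise $u=A_u+\gamma(h)\Lambda_u$. The measure $dA=d\langle\mathsf D\rangle/v$ does not charge $\{\mathsf D=0\}$, while $d\Lambda$ is carried by that set. Thus $dA_u=1\{\mathsf D_u\ne0\}du$.

Apply (T3) to $\int1\{\mathsf D\ne0\}d\mathbf M$ and $\int1\{\mathsf D=0\}d\mathbf M$, after diagonalizing $\Sigma_1$ and $\Sigma_0$. This gives (4), with $\Lambda_u=L(A_u)$. Equation (2) determines $A$, so the limit law is unique. ∎

**Lemma 7.6.** *The matrix $\Sigma_1$ is positive definite. Given $B$, the covariance of $\mathsf S_u$ is at least $uI/2$.*

*Proof.* Suppose $(x,\lambda,\lambda')$ is in the kernel of $\Sigma_1$. The pairs $(z,z)$ give $(\lambda+\lambda')^\top\bar s_z=0$ for all $z$, so $\lambda'=-\lambda$. For $z\ne z'$, the $e_3$ term gives $\lambda^\top\bar s_z=\lambda^\top\bar s_{z'}$ almost everywhere. The other two terms show that this function equals $x$ on $\{f_z\ne f_{z'}\}$, which has full measure. It has mean zero, so $x=0$, and then $\lambda=0$.

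By Cauchy–Schwarz, the covariance under $\Sigma_1$ between the first coordinate and $\lambda^\top\mathsf S$ has square at most $(v/2)\lambda^\top I\lambda$. Conditioning on $B$ thus removes at most half of the variance rate $I$. ∎

*Proof of Theorems 4.3 and 4.4.* For $h\ne0$, let $\nu_{h,\sigma}(d\sigma')=\rho_h(\sigma,\sigma')d\sigma'$. This is well defined by Lemma 7.6, since $A_1>0$ almost surely. Let $\nu_{0,\sigma}=\varphi_I(\sigma)\delta_\sigma$.

The mass of $\nu_{h,\sigma}$ is continuous in $\sigma$ by Lemma 7.6 and dominated convergence. It is a density of $\mathsf S_1\sim N(0,I)$, so it equals $\varphi_I(\sigma)$ for every $h$ and $\sigma$. This proves the first claim of Theorem 4.3.

Let $F(h,\sigma,\sigma')$ be bounded and Lipschitz, and zero for large $\|\sigma\|$. Define
$$\mathcal J(h,\sigma)=\int F(h,\sigma,\sigma')\,\nu_{h,\sigma}(d\sigma'),\qquad \mathcal J_\varepsilon(h,\sigma)=\mathbb E\left[F(h,\sigma,\mathsf S'_{1-\varepsilon})\varphi_{\varepsilon I}(\sigma-\mathsf S_{1-\varepsilon})\right],$$
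where the process in the second expression has parameter $h$.

Apply (8) to $F\{H_n(\sigma),\sigma,S_{\tau_i}(t+H_n(\sigma)/\sqrt n)/\sqrt n\}$. We have $\tau_i/(Mn)\to1-\varepsilon$. By Proposition 4.2 and (T4), the integrand tends to $\mathcal J_\varepsilon(h,\sigma)$ whenever the second parameter is $t+h_n/\sqrt n$ with $h_n\to h$. This holds for every convergent sequence, so the convergence is uniform on compact sets of $h$, and $\mathcal J_\varepsilon$ is continuous in $h$.

Next, $\mathcal J_\varepsilon\to\mathcal J$ uniformly on compact sets as $\varepsilon\to0$. To see this, add an independent $N(0,\varepsilon I)$ vector to $\mathsf S_{1-\varepsilon}$, and pair the result with $\mathsf S'_{1-\varepsilon}$. Given $B$, this pair is Gaussian. Its mean and covariance differ from those of $(\mathsf S_1,\mathsf S_1')$ by $O(|\mathsf D_1-\mathsf D_{1-\varepsilon}|)$ and $O(\varepsilon)$, and $\mathbb E|\mathsf D_1-\mathsf D_{1-\varepsilon}|^2\le v\varepsilon$. The first covariance block is at least $I/2$, so the conditional integral is a bounded continuous function of the mean and covariance.

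Combining these facts with (9) gives
$$\mathbb EF\{H_n(\sigma_n),\sigma_n,\sigma_n'\}-\int\mathcal J\{H_n(\sigma),\sigma\}\,d\sigma\to0.\tag{15}$$
Equations (8) and (9) also give $\sigma_n'=O_p(1)$, so (7) applies.

For OASIS, (15) yields $(\sigma_n,\sigma_n')\xrightarrow{d}(G,G')$, and (7) gives the limit $\xi$. This limit was obtained conditionally on $\underline X$ and does not depend on it. Hence $\xi$ is independent of the $N(0,I^{-1})$ limit of $\sqrt n\{\hat\theta(\underline X)-\theta_0\}$. Since $\xi\ne0$ almost surely, characteristic functions show that their sum is not $N(0,I^{-1})$. The total variation claim follows, which proves Theorem 4.3.

For a general rule, take $F=\zeta(\sigma)\,(1-\|h+I^{-1}\sigma'\|/\eta)_+$, where $\zeta\ge0$ is a compactly supported Lipschitz cutoff. As $\eta\downarrow0$, $\mathcal J(h,\sigma)$ decreases to $\zeta(\sigma)\nu_{h,\sigma}(\{-Ih\})$. For $\sigma\ne0$ this is zero: the measure has a density if $h\ne0$, and is concentrated at $\sigma$ if $h=0$.

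By Dini's theorem, the convergence is uniform on compact sets of $h$. By dominated convergence, the integral in (15) tends to zero as $\eta\downarrow0$, uniformly in $n$. Equation (7) and the tightness of $\sigma_n$ prove Theorem 4.4. ∎

*Proof of Corollary 4.5.* Suppose $b\log n/\sqrt n\to\infty$. Then $K_n\le n/b=o(\sqrt n\log n)$, and the label frequencies converge in probability because $b=o(n)$. Along subsequences with $b\ge n^{3/5}$, Theorem 4.1(a) applies. Along subsequences with $b<n^{3/5}$, the labels are balanced with probability tending to one, and Theorem 4.1(b) applies.

Otherwise, $2b\log b/\sqrt n$ has a finite limit along some subsequence. Theorem 4.3 shows that (1) fails along it. ∎
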